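# Explicit domains of attraction and convergence times for a principal and minor component flow started near the origin

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual purpose flow of Manton, Helmke and Mareels converges to the minor components of a symmetric matrix from generic initial conditions. Their theorem does not identify these initial conditions or bound the time taken. This paper does both for small initial matrices, assuming that the wanted eigenvalues are simple and lie below the penalty parameter. If each column has a sufficiently large component along its own target eigenvector, the flow converges, the signs of these components determine the limit, and the whole trajectory stays near a curve given in closed form. From a suitably small random start, the convergence time is logarithmic in the dimension and, for suitable weights, linear in the inverse eigenvalue gap up to a logarithm. The exceptional initial conditions are shown to have an explicit union of hyperplanes as their tangent cone at the origin. The required initial scale is exponentially small in a condition number, which is proved to be unavoidable for the sign rule.

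*Keywords:* Minor components; Principal components; Oja–Brockett flow; Domain of attraction; Stable manifolds; Monge property

## 1. Introduction

A minor component flow is a differential equation on $\mathbb R^{n\times p}$ whose solutions, for generic initial conditions, converge to matrices whose columns are eigenvectors for the $p$ smallest eigenvalues of a given symmetric matrix $C$. Manton, Helmke and Mareels [10] introduced the flow

$$\dot X=-CXN+\mu X(N-X^{\mathrm T}X), \tag{1}$$

where $\mu>0$ and $N$ is diagonal with distinct positive entries. Their main result [10, Theorem 10] is that (1) is a minor component flow if the eigenvalues of $C$ are distinct, none equals $\mu$, and at least $p$ are less than $\mu$. They also showed that (1) contains, up to a linear change of coordinates, the Oja–Brockett principal component flow

$$\dot Z=BZN-ZNZ^{\mathrm T}BZ,\qquad B=B^{\mathrm T}>0. \tag{2}$$

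The contribution of this paper is a quantitative form of that theorem near the origin. Let $x_i$ be the $i$th column of $X$ and let $q_i$ be a unit eigenvector for the $i$th smallest eigenvalue. Assume the $p$ smallest eigenvalues are simple and less than $\mu$. Theorem 5 replaces genericity by the condition

$$\min_{i\le p}|q_i^{\mathrm T}x_i(0)|\ \ge\ \text{const}\cdot\|X(0)\|^{1+\theta},$$

with an explicit constant and an explicit exponent $\theta>0$. Under this condition it identifies the limit, bounds the error at every time, and approximates the entire trajectory in closed form. The constants do not involve the dimensions or the largest eigenvalue of $C$, except through a few spectral quantities defined in Section 2.2. No rank condition on $X(0)$ is needed. Two consequences are a polynomial bound on the convergence time from a small random start, and a first order description at the origin of the set where the flow fails.

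These results do not follow from the absence of spurious local minima. Gradient descent on a function whose saddle points are all strict can take exponentially long from a random start [3]. The trajectories studied here pass close to a succession of saddle points, so the passage must be controlled directly.

The related literature is as follows. Pointwise convergence of (2) was proved in [16]. The equilibria of (1) and (2), their indices and their Hessians are studied in [10,14,15], including in degenerate cases. Explicit initial conditions and rates are known for Oja's subspace flow [2,12,13], which does not separate the individual eigenvectors. Liu and Liu [8] determined the stable manifolds of a different flow, in which each column is unaffected by the later ones. The characterisation of the stable manifolds of (2) is raised as an open problem in [10], and [8] lists both this and a global rate as unknown. A related penalty function, with the weights placed differently, is analysed in [4].

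That small initial conditions make a gradient flow acquire its components one at a time is a familiar idea in matrix factorisation [5,7,11]. The two-stage plan used below, a nearly linear stage followed by saturation, comes from that literature. The equations treated there preserve rank, and (1) does not. The potentials in Lemma 1 are the classical dual variables for a Monge array [1]. The new ingredient is their use to build time-varying row and column scalings in which (1) contracts.

The quantitative results concern small initial matrices and continuous time. They give no time bound for orthonormal initial matrices in (2), and they do not describe the individual stable manifolds globally.

Section 2 constructs an invariant domain. Section 3 states and proves the main theorem. Section 4 derives the convergence time and the description of the exceptional set. Section 5 transfers the theorem to principal component flows, and Section 6 concludes. Appendix A shows that $\theta$ has the correct order.

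## 2. An invariant domain

This section constructs an open set that contains a minimiser, reaches down to the origin, and is attracted to that minimiser at a uniform rate in its off-diagonal part.

### 2.1. Motivation

In an eigenbasis of $C$, the linear part of (1) multiplies the $(i,j)$ entry by $\mathrm e^{a_i\nu_jt}$, where $a_i$ and $\nu_j$ are decreasing sequences. By the rearrangement inequality, the product of the diagonal entries outgrows the product along any other permutation. After a suitable scaling of rows and columns, the matrix therefore tends to a diagonal one. The key observation is that the cubic term, linearised in the scaled coordinates, has a coupling coefficient that is again a product of two decreasing sequences. The scalings can be steered to absorb this coupling while remaining decreasing.

### 2.2. Assumptions and notation

Let $1\le p\le n$. The following assumptions are used throughout.

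- A1. $\mu>0$ and $N=\operatorname{diag}\{\nu_1,\dots,\nu_p\}$ with $\nu_1>\dots>\nu_p>0$.
- A2. $C$ is symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $q_1,\dots,q_n$.
- A3. $\lambda_1<\dots<\lambda_p<\min\{\lambda_{p+1},\mu\}$, where $\lambda_{n+1}=\infty$.

The ordering in A1 can be arranged by permuting the columns of $X$. The eigenvalues $\lambda_{p+1},\dots,\lambda_n$ may be repeated and may equal $\mu$. Define

$$a_i=\mu-\lambda_i,\qquad \sigma_i=a_i\nu_i,\qquad L=\sigma_1,\qquad \kappa=\sigma_1/\sigma_p,$$

and let $\gamma$ be the smallest of the $p$ numbers

$$(\lambda_{k+1}-\lambda_k)(\nu_k-\nu_{k+1})\quad(k<p),\qquad (\min\{\lambda_{p+1},\mu\}-\lambda_p)\,\nu_p. \tag{3}$$

Then $0<\gamma\le\sigma_p\le L$. By [10, Proposition 6], the slowest decay rate of the linearisation of (1) at a minimiser lies in $[\gamma,2\gamma]$.

With $Q=[q_1,\dots,q_n]$, the substitution $Y=\sqrt\mu\,Q^{\mathrm T}X$ turns (1) into

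$$\dot Y=AYN-YY^{\mathrm T}Y,\qquad A=\operatorname{diag}\{a_1,\dots,a_n\}. \tag{4}$$

Changing the signs of columns maps solutions to solutions. Since $\frac{d}{dt}\|Y\|^2\le 2L\|Y\|^2$, solutions exist for all $t\ge0$.

Here $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. The matrix $Y^{\rm off}$ is $Y$ with the entries $Y_{11},\dots,Y_{pp}$ set to zero. Also $J=[I\ \ 0]^{\mathrm T}\in\mathbb R^{n\times p}$ and $i'=\min\{i,p\}$.

### 2.3. Two lemmas

For $x,y\in\mathbb R^p$, write $\Delta_kx=x_k-x_{k+1}$ and $\bar x_k=(x_k+x_{k+1})/2$, and define

$$\Phi_i(x,y)=\tfrac12x_1y_1-\sum_{k<i}\bar y_k\,\Delta_kx .$$

**Lemma 1** (*Potentials*). *The identity $\Phi_i(x,y)+\Phi_i(y,x)=x_iy_i$ holds for all $i\le p$. If $x$ and $y$ are non-increasing, $i\ne j$ and $k=\min\{i,j\}$, then*

$$\Phi_i(x,y)+\Phi_j(y,x)-x_iy_j\ \ge\ \tfrac12\,\Delta_kx\,\Delta_ky .$$

**Proof.** The identity follows by summing

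$$x_ky_k-x_{k+1}y_{k+1}=\bar y_k\Delta_kx+\bar x_k\Delta_ky. \tag{5}$$

The left side of the inequality therefore equals $\Phi_i(x,y)-\Phi_j(x,y)-(x_i-x_j)y_j$. This is $\sum_{l=i}^{j-1}(\bar y_l-y_j)\Delta_lx$ if $i<j$, and $\sum_{l=j}^{i-1}(y_j-\bar y_l)\Delta_lx$ if $i>j$. Each summand is at least $\frac12\Delta_lx\,\Delta_ly\ge0$. □

With $a=(a_1,\dots,a_p)$ and $\nu=(\nu_1,\dots,\nu_p)$, put

$$\phi_i=\Phi_{i'}(a,\nu),\qquad \psi_j=\Phi_j(\nu,a),\qquad m_{ij}=\phi_i+\psi_j-a_i\nu_j$$

for $i\le n$ and $j\le p$. Then

$$m_{jj}=0,\qquad m_{ij}\ge\gamma/2\ \ (i\ne j),\qquad \Delta_k\phi\ge\gamma/2,\quad \Delta_k\psi\ge\gamma/2\ \ (k<p). \tag{6}$$

For $i\le p$ the bound on $m_{ij}$ is Lemma 1. For $i>p$ it follows from $m_{ij}=m_{pj}+(a_p-a_i)\nu_j$. The last two bounds hold because $\Delta_k\phi=\bar\nu_k\Delta_ka$ and $\Delta_k\psi=\bar a_k\Delta_k\nu$, with $\bar\nu_k\ge\Delta_k\nu/2$ and $\bar a_k\ge\Delta_ka/2$.

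**Lemma 2** (*Perturbed logistic equation*). *Let $\sigma\ge\gamma$, and let $y>0$ solve $\dot y=(\sigma-y^2-r(t))y$ for $t\ge0$, where $\omega(t)=\int_t^\infty|r|$ is finite. Let $\hat y$ be the solution with $r=0$ and $\hat y(0)=y(0)$. Then $|\log(y/\hat y)|\le\omega(0)$ and $y(t)\to\sqrt\sigma$. If also $y(0)^2\le\sigma$, $\omega(0)\le1/25$ and $\omega(t)\le\Gamma\mathrm e^{-\gamma t/2}$, then*

$$|y(t)-\sqrt\sigma|\le\sqrt\sigma\left(\frac{2\sigma}{y(0)^2}\,\mathrm e^{-2\sigma t}+3\Gamma\mathrm e^{-\gamma t/2}\right).$$

**Proof.** The function $z=\sigma/y^2$ satisfies $\dot z=-2(\sigma-r)z+2\sigma$. With $E(s,t)=\exp(2\int_s^tr)$,

$$z(t)=z(0)\mathrm e^{-2\sigma t}E(0,t)+2\sigma\int_0^t\mathrm e^{-2\sigma(t-s)}E(s,t)\,ds .$$

The first two claims follow from $|\log E(s,t)|\le2\omega(s)$.

Under the further hypotheses, $z(0)\ge1$, $E\le1.09$ and $|E(s,t)-1|\le2.09\,\omega(s)$. Subtracting $1=\mathrm e^{-2\sigma t}+2\sigma\int_0^t\mathrm e^{-2\sigma(t-s)}ds$ and using $2\sigma/(2\sigma-\gamma/2)\le4/3$ gives

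$$|z(t)-1|\le1.09\,z(0)\mathrm e^{-2\sigma t}+2.79\,\Gamma\mathrm e^{-\gamma t/2}.$$

Finally, $|y-\sqrt\sigma|\le y|z-1|$ and $y\le\mathrm e^{1/25}\hat y\le1.05\sqrt\sigma$. □

### 2.4. Invariance and contraction

For $F\in\mathbb R^{n\times p}$ with $F_{11}=\dots=F_{pp}=0$, define the norm

$$|F|_*^2=2\sum_{i<j\le p}\max\{F_{ij}^2,F_{ji}^2\}+\sum_{i>p}\sum_{j\le p}F_{ij}^2 .$$

It satisfies $\|F\|\le|F|_*\le\sqrt2\|F\|$. For $u,v\in\mathbb R^p$, let $U=\operatorname{diag}\{u_{1'},\dots,u_{n'}\}$ and $V=\operatorname{diag}\{v_1,\dots,v_p\}$.

**Definition 3** (*Graded domain*). A triple $(u,v,F)$, with $F$ as above, is admissible if

$$u_1>\dots>u_p>0,\qquad v_1>\dots>v_p>0,\qquad u_1v_1<\sqrt{2L},\qquad |F|_*<\frac{\gamma}{36L}.$$

The set $\mathscr D$ consists of the matrices $U(J+F)V$ with $(u,v,F)$ admissible.

The set $\mathscr D$ is open, because a perturbation of $Y$ can be absorbed continuously into $v$ and $F$ with $u$ fixed. The choice $u_i=\sqrt{a_i}$, $v_i=\sqrt{\nu_i}$, $F=0$ shows that it contains $Y_*=J\operatorname{diag}\{\sqrt{\sigma_1},\dots,\sqrt{\sigma_p}\}$.

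**Proposition 4** (*Invariant domain*). *Assume* A1–A3. *Let $Y$ solve* (4) *with $Y(0)=U(J+F)V$ for an admissible triple, and put $w_0=|F|_*$. Then for all $t\ge0$, $Y(t)\in\mathscr D$,*

$$\|Y^{\rm off}(t)\|\le3\sqrt L\,w_0\mathrm e^{-\gamma t/2},$$

*and $\dot Y_{ii}=(\sigma_i-Y_{ii}^2-r_i)Y_{ii}$ with $|r_i(t)|\le\gamma w_0\mathrm e^{-\gamma t}$. In particular, $Y(t)\to Y_*$.*

**Proof.** The flow is first lifted to the triples. Put $\alpha_i=u_i^2$, $\beta_i=v_i^2$, $d_i=u_iv_i$ and $M=J+F$. If $Y=UMV$, then $YY^{\mathrm T}Y=UGV$ with $G=MV^2M^{\mathrm T}U^2M$. Expanding in $F$ gives

$$G_{ij}=\begin{cases}d_i^2+R_{ii}, & i=j,\\ (d_i^2+d_j^2)F_{ij}+\beta_i\alpha_jF_{ji}+R_{ij}, & i\le p,\ i\ne j,\\ d_j^2F_{ij}+R_{ij}, & i>p,\end{cases}$$

where $R$ is the sum of the three terms quadratic in $F$ and the one cubic term. Write $w=|F|_*$. For admissible triples and their limits,

$$\|R\|\le d_1^2(3w^2+w^3)\le6.1Lw^2\le\gamma/200. \tag{7}$$

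Let the scalings evolve by

$$\frac{\dot u_i}{u_i}=\phi_i+\Phi_i(\beta,\alpha)-d_i^2-\frac{R_{ii}}2,\qquad \frac{\dot v_j}{v_j}=\psi_j+\Phi_j(\alpha,\beta)-d_j^2-\frac{R_{jj}}2. \tag{8}$$

By Lemma 1,

$$\dot d_i=(\sigma_i-d_i^2-R_{ii})d_i, \tag{9}$$

which is the $(i,i)$ entry of (4). For $i,j\le p$, put $g_{ij}=\Phi_i(\beta,\alpha)+\Phi_j(\alpha,\beta)-\beta_i\alpha_j$. Given (8), the other entries of (4) are equivalent to

$$\dot F_{ij}=\begin{cases}-\tilde m_{ij}F_{ij}-\beta_i\alpha_j(F_{ij}+F_{ji})-R_{ij}, & i\le p,\ i\ne j,\\ -\big(\tilde m_{ij}+\beta_p(\alpha_j-\alpha_p)\big)F_{ij}-R_{ij}, & i>p,\end{cases} \tag{10}$$

where $\tilde m_{ij}=m_{ij}+g_{i'j}-\frac12(R_{i'i'}+R_{jj})$.

Equations (8) and (10) form a smooth autonomous system for $(u,v,F)$. Along its solution from the given triple, $U(J+F)V$ solves (4) and hence equals $Y(t)$. Let $[0,t^*)$ be the maximal interval on which the triple is admissible.

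On this interval $\alpha$ and $\beta$ are decreasing sequences, so $g_{ij}\ge0$ by Lemma 1. Thus $\tilde m_{ij}\ge\gamma/2-\|R\|$ for $i\neq j$, by (6). In each pair $\{F_{ij},F_{ji}\}$, the entry of larger modulus, say $F_{ij}$, satisfies $F_{ij}(F_{ij}+F_{ji})\ge0$. The coupling term in (10) therefore cannot increase the maximum. The function $w$ is locally Lipschitz, and the Cauchy–Schwarz inequality gives, almost everywhere,

$$\dot w\le-\Big(\frac\gamma2-\|R\|\Big)w+\sqrt2\,\|R\|\le-\frac\gamma2w+9Lw^2 .$$

Since $9Lw<\gamma/4$, $w$ is non-increasing. Comparison with the corresponding Bernoulli equation gives

$$w(t)\le\frac{w_0\mathrm e^{-\gamma t/2}}{1-18Lw_0/\gamma}\le2w_0\mathrm e^{-\gamma t/2}. \tag{11}$$

Suppose $t^*<\infty$. The right sides of (8) and (10) are polynomials in $F$ and in the products $\alpha_i\beta_j\le2L$, so they are bounded. The solution thus extends to $t^*$ with $u,v>0$, and some other inequality in Definition 3 becomes an equality there.

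It is not the inequality for $F$, because $w$ is non-increasing. It is not $d_1<\sqrt{2L}$, because (7) and (9) give $\dot d_1<0$ when $d_1^2=2L$. Finally, (5) and (8) give

$$\frac{d}{dt}\log\frac{u_k}{u_{k+1}}\ge\Delta_k\phi-\bar\beta_k\Delta_k\alpha-\|R\|,\qquad \frac{d}{dt}\log\frac{v_k}{v_{k+1}}\ge\Delta_k\psi-\bar\alpha_k\Delta_k\beta-\|R\| .$$

By (6) and (7), the first derivative is positive when $u_k=u_{k+1}$, and the second is positive when $v_k=v_{k+1}$. Neither ratio can therefore reach $1$ from above. Hence $t^*=\infty$.

The bound on $Y^{\rm off}=UFV$ follows from $\|UFV\|\le d_1w$ and (11). By (9), $r_i=R_{ii}$, and (7) and (11) give $|r_i|\le24.4Lw_0^2\mathrm e^{-\gamma t}\le\gamma w_0\mathrm e^{-\gamma t}$. Convergence follows from Lemma 2. □

## 3. The minor component flow

Put $c_i=\sqrt{\sigma_i/\mu}$. For $s\in\{\pm1\}^p$, let

$$X^s=[s_1c_1q_1,\dots,s_pc_pq_p].$$

These are the equilibria of (1) formed by the ordered minor components, and $\|X^s\|_2=c_1$. Let $\mathscr B_s$ be the set of initial conditions from which (1) converges to $X^s$.

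An initial condition $X_0\ne0$ is measured by its size and its alignment,

$$\varepsilon=\frac{\|X_0\|}{c_1},\qquad \eta=\frac{\min_{i\le p}|\xi_i|}{\|X_0\|},\qquad\text{where }\xi_i=q_i^{\mathrm T}x_i(0).$$

Define the constants

$$\theta=\frac{2\gamma}{4L+\gamma},\qquad K=\frac{110L}{\gamma}.$$

**Theorem 5** (*Minor component flow*). *Assume* A1–A3.

(a) *Every solution of* (1) *converges to an equilibrium. The sets $\mathscr B_s$ are open and their union has full measure.*

(b) *Suppose $X_0\ne0$ satisfies*

$$\eta\ \ge\ K\varepsilon^{\theta}. \tag{12}$$

*Then $X_0\in\mathscr B_s$ with $s_i=\operatorname{sign}\xi_i$, and for all $t\ge0$,*

$$\frac{\|X(t)-X^s\|_2}{\|X^s\|_2}\ \le\ \frac{21}{\eta}\,\mathrm e^{-\gamma t/2}+\frac{2}{\eta^2\varepsilon^2}\,\mathrm e^{-2\sigma_pt}. \tag{13}$$

(c) *Under* (12), *$\|X(t)-\hat X(t)\|_2\le14c_1\varepsilon^\theta/\eta$ for all $t\ge0$, where $\hat X(t)$ has columns*

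$$\hat x_i(t)=\frac{s_ic_i\,q_i}{\sqrt{1+(c_i^2/\xi_i^2-1)\,\mathrm e^{-2\sigma_it}}}.$$

Part (a) is a routine extension of [10, Theorem 10], included so that the present theorem contains that one. The new content is in (b) and (c). Part (c) shows that the $i$th column switches on at about time $\sigma_i^{-1}\log(c_i/|\xi_i|)$.

Multiplying $N$ by a large constant makes $\varepsilon$ small and leaves $\eta$, $K$ and $\theta$ unchanged. Thus any fixed $X_0$ with all $\xi_i\ne0$, whatever its size, satisfies (12) for all sufficiently large multiples of $N$.

The proof uses two further lemmas. The first shows that (12) drives the solution into $\mathscr D$.

**Lemma 6** (*Entry into the domain*). *Assume* A1–A3 *and* (12), *with all $\xi_i>0$. Put*

$$\tau=\varepsilon^\theta,\qquad \zeta=\tau/\eta,\qquad T=\frac2\gamma\log\frac1\tau .$$

*On $[0,T]$, the corresponding solution of* (4) *satisfies $\|Y^{\rm off}\|\le2\sqrt L\,\zeta$, $Y_{ii}>0$, and $\dot Y_{ii}=(\sigma_i-Y_{ii}^2-r_i)Y_{ii}$ with $\int_0^T|r_i|\le1.1\zeta$. Moreover, $Y(T)$ is represented by an admissible triple with $|F|_*\le2.9\zeta$.*

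**Proof.** By (12) and $\eta\le1$, $\tau\le\zeta\le1/K\le1/110$. The definition of $\theta$ gives

$$\mathrm e^{-\gamma T/2}=\tau=\varepsilon^2\mathrm e^{2LT}.$$

Put $b=\|Y(0)\|=\varepsilon\sqrt L$, so that $Y_{ii}(0)\ge\eta b$.

Write $Y=U_tMV_t$ with $U_t=\operatorname{diag}\{\mathrm e^{\phi_it}\}$ and $V_t=\operatorname{diag}\{\mathrm e^{\psi_jt}\}$. By (6), $\|U_t\|_2\|V_t\|_2=\mathrm e^{Lt}$. Equation (4) becomes

$$\dot M_{ij}=-m_{ij}M_{ij}-G_{ij},\qquad G=MV_t^2M^{\mathrm T}U_t^2M,\qquad \|G\|\le\mathrm e^{2Lt}\|M\|^3 .$$

Since $m_{ij}\ge0$, $\frac d{dt}\|M\|\le\mathrm e^{2Lt}\|M\|^3$. Integration gives $\|M\|^{-2}\ge b^{-2}(1-\tau)$ on $[0,T]$. Consequently

$$\|M\|\le1.005\,b,\qquad \int_0^T\mathrm e^{2Lt}\|M\|^2dt\le0.51\tau,\qquad \int_0^T\|G\|\,dt\le0.52\,b\tau .$$

Variation of constants and (6) now give, on $[0,T]$,

$$M_{ii}(t)\ge(1-\zeta)\eta b,\qquad \|M^{\rm off}(t)\|\le b\,(\mathrm e^{-\gamma t/2}+\tau). \tag{14}$$

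As $L\ge\gamma/2$, it follows that $\|Y^{\rm off}\|\le2b\tau\mathrm e^{LT}=2\sqrt L\,\tau^{3/2}\le2\sqrt L\,\zeta$. Also $r_i=G_{ii}/M_{ii}-Y_{ii}^2$, so

$$\int_0^T|r_i|\le\frac{0.52\,\zeta}{1-\zeta}+0.51\tau\le1.1\zeta .$$

At time $T$, take

$$u_i=\mathrm e^{\phi_iT}\sqrt{M_{ii}},\qquad v_i=\mathrm e^{\psi_iT}\sqrt{M_{ii}},\qquad F_{ij}=\frac{M_{ij}}{\sqrt{M_{i'i'}M_{jj}}}\quad(i\ne j).$$

Then $Y(T)=U(J+F)V$, and (14) gives

$$|F|_*\le\frac{2\sqrt2\,\zeta}{1-\zeta}\le2.9\zeta<\frac{\gamma}{36L}.$$

By (6), each of $u_k/u_{k+1}$ and $v_k/v_{k+1}$ is at least $\tau^{-1}\sqrt{(1-\zeta)\eta/1.005}\ge0.99/\zeta>1$. Finally, $u_1v_1\le1.005\,b\,\mathrm e^{LT}=1.005\sqrt{L\tau}<\sqrt{2L}$. The triple is admissible. □

**Lemma 7** (*Other equilibria*). *Assume* A1–A3. *At every equilibrium of* (1) *other than the $X^s$, the linearisation has a positive eigenvalue.*

**Proof.** Work with (4), and let $e_k$ be the standard basis vectors of $\mathbb R^n$. By [10, Lemma 2 and Proposition 3], which need only A1 and A2, the columns $y_j$ of an equilibrium are mutually orthogonal and satisfy $Ay_j=\ell_jy_j$ with $\ell_j=\|y_j\|^2/\nu_j$. The linearisation is

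$$\Xi\mapsto A\Xi N-\Xi Y^{\mathrm T}Y-Y\Xi^{\mathrm T}Y-YY^{\mathrm T}\Xi .$$

Let $k$ be the first index with $y_k\ne\pm\sqrt{\sigma_k}\,e_k$. Orthogonality and A3 give $\ell_k<a_k$. Since $a_k$ is simple, each column is parallel or orthogonal to $e_k$.

If all columns are orthogonal to $e_k$, let $\Xi$ have $k$th column $e_k$ and all other columns zero. It is an eigenvector with eigenvalue $\nu_k(a_k-\ell_k)>0$.

Otherwise $y_j=\pm\sqrt{a_k\nu_j}\,e_k$ for some $j>k$. Let $\Xi$ have $k$th column $\nu_ky_j$, $j$th column $-\nu_jy_k$, and all other columns zero. Substitution shows that it is an eigenvector with eigenvalue $(\nu_k-\nu_j)(a_k-\ell_k)>0$. □

**Proof of Theorem 5.** By [10, Lemmas 7 and 8], (1) is the negative gradient flow of a polynomial with compact sub-level sets. A bounded trajectory of an analytic gradient flow converges to an equilibrium [9].

For a $C^1$ map with everywhere non-singular Jacobian, the points whose iterates converge to some fixed point having a multiplier of modulus greater than one form a null set [6]. Apply this to the time-one map of (1). By Lemma 7, the union of the $\mathscr B_s$ has full measure. By Proposition 4, a solution of (4) tends to $Y_*$ exactly when it meets the open set $\mathscr D$. With the sign symmetry, this shows that each $\mathscr B_s$ is open, and proves (a).

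For (b) and (c), the sign symmetry allows all $\xi_i$ to be taken positive. Apply Lemma 6 on $[0,T]$ and Proposition 4 from time $T$ onwards. Put

$$h(t)=\zeta\min\{1,\mathrm e^{-\gamma(t-T)/2}\}=\min\{\zeta,\ \eta^{-1}\mathrm e^{-\gamma t/2}\}.$$

The two results together give, for all $t\ge0$,

$$\|Y^{\rm off}(t)\|\le9\sqrt L\,h(t),\qquad \int_t^\infty|r_i|\le4h(t). \tag{15}$$

Lemma 2 applies to each $Y_{ii}$ with $\Gamma=4/\eta$, because $4\zeta<1/25$ and $Y_{ii}(0)^2\le L\varepsilon^2\le L\tau\le\gamma\le\sigma_i$. Using $Y_{ii}(0)^2\ge L\eta^2\varepsilon^2$, it gives

$$|Y_{ii}(t)-\sqrt{\sigma_i}|\le\sqrt L\left(\frac{2}{\eta^2\varepsilon^2}\,\mathrm e^{-2\sigma_pt}+\frac{12}{\eta}\,\mathrm e^{-\gamma t/2}\right).$$

Adding the first bound in (15) and dividing by $\sqrt L$ proves (13).

Lemma 2 also shows that $Y_{ii}$ differs from the unperturbed logistic solution $\sqrt\mu\,q_i^{\mathrm T}\hat x_i$ by at most $(\mathrm e^{4\zeta}-1)\sqrt L\le5\zeta\sqrt L$. Together with (15), this proves (c). □

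## 4. Convergence times and the exceptional set

Condition (12) involves the unknown eigenvectors, but a small random matrix satisfies it with high probability.

**Corollary 8** (*Random start*). *Assume* A1–A3. *For $\delta\in(0,1)$, put*

$$\Lambda=\log\frac{Kp\sqrt{np}}{\delta}.$$

*Let $X_0$ be uniformly distributed on the sphere $\|X_0\|=c_1\varepsilon$, where $0<\varepsilon\le\mathrm e^{-\Lambda/\theta}$. With probability at least $1-\delta$, condition* (12) *holds and, for every $\rho\in(0,1)$, the relative error in* (13) *is at most $\rho$ whenever*

$$t\ge\max\left\{\frac2\gamma\Big(\Lambda+\log\frac1\rho\Big),\ \frac1{\sigma_p}\Big(\log\frac1\varepsilon+\Lambda+\frac12\log\frac1\rho\Big)\right\}.$$

*For $\varepsilon=\mathrm e^{-\Lambda/\theta}$, it suffices that*

$$t\ \ge\ \frac{4\kappa\Lambda+2\log(1/\rho)}{\gamma}. \tag{16}$$

**Proof.** A coordinate of a uniformly distributed unit vector in $\mathbb R^{np}$ has modulus less than $x\in(0,1)$ with probability at most $x\sqrt{np}$. A union bound over the $p$ coordinates $\xi_i$ shows that, with probability at least $1-\delta$,

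$$\eta\ge\frac{\delta}{p\sqrt{np}}=K\mathrm e^{-\Lambda}\ge K\varepsilon^\theta .$$

On this event $\eta^{-1}\le\mathrm e^\Lambda/110$, so each term of (13) is at most $\rho/2$ at the stated times. For (16), use $1+1/\theta\le3.5L/\gamma$ and $\gamma\le\sigma_p$. □

The factor $\kappa$ can be kept bounded by the choice of parameters. Suppose $p<n$, take $N=\operatorname{diag}\{2p,2p-1,\dots,p+1\}$, and take a positive $\mu\ge\max\{\lambda_{p+1},2\lambda_p-\lambda_1\}$. Then $\kappa\le4$ and $\gamma\ge\lambda_{\rm gap}$, where $\lambda_{\rm gap}=\min_{k\le p}(\lambda_{k+1}-\lambda_k)$. The time (16) is then

$$O\!\left(\frac1{\lambda_{\rm gap}}\log\frac{np\,(\mu-\lambda_1)}{\lambda_{\rm gap}\,\delta\rho}\right),$$

with an absolute implied constant.

The dependence on $1/\gamma$, $\log n$ and $\log(1/\rho)$ is needed already for $p=1$. If $\lambda_2=\dots=\lambda_n\le\mu$, the angle $\vartheta$ between $x_1$ and the line through $q_1$ obeys $\tan\vartheta(t)=\mathrm e^{-\gamma t}\tan\vartheta(0)$. For a random start, $\tan\vartheta(0)$ is of order $\sqrt n$.

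Next, let $\mathscr E$ be the complement of $\bigcup_s\mathscr B_s$. By Theorem 5(a), it is the union of the stable sets of all the unwanted equilibria. Let

$$\mathscr H=\bigcup_{i=1}^p\{X: q_i^{\mathrm T}x_i=0\},\qquad H(r)=Kr\,(r/c_1)^\theta .$$

**Corollary 9** (*Exceptional set near the origin*). *Assume* A1–A3.

(a) *If $X\in\mathscr E$, then $\operatorname{dist}(X,\mathscr H)\le H(\|X\|)$.*

(b) *If $X\in\mathscr H$ and $\sqrt p\,H(2\|X\|)\le\|X\|$, then $\operatorname{dist}(X,\mathscr E)\le\sqrt p\,H(2\|X\|)$.*

*In particular, the tangent cone of $\mathscr E$ at the origin is exactly $\mathscr H$.*

**Proof.** The origin lies in both sets, so let $X\ne0$. Condition (12) says precisely that $\operatorname{dist}(X,\mathscr H)\ge H(\|X\|)$, which gives (a).

For (b), suppose $q_i^{\mathrm T}x_i=0$ and put $c=H(2\|X\|)$. For each $j\ne i$, add $\pm cq_j$ to $x_j$, with the sign chosen so that the new column has $|q_j^{\mathrm T}x_j|\ge c$. Add $zcq_i$ to $x_i$, where $z$ ranges over $[-1,1]$.

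The resulting segment lies within $\sqrt p\,c$ of $X$, so its points have norm at most $2\|X\|$. Its endpoints satisfy (12) and belong to different sets $\mathscr B_s$. Those sets are open and disjoint, so the segment meets $\mathscr E$.

The last claim follows because $\mathscr H$ is a closed cone and $H(r)=o(r)$. □

This differs from the flows in [8,13], for which success is decided by determinants of submatrices of the initial condition. Here only the $p$ numbers $\xi_i$ matter to first order. For example, the rank one matrix $X_0=[x,\dots,x]$ yields all $p$ minor components if $q_i^{\mathrm T}x\ne0$ for $i\le p$ and $x$ is scaled to be small enough.

## 5. Connection with principal component flows

Replacing $C$ by $-C$ turns the preceding results into statements about principal components, provided $-C$ satisfies A3. They also apply to the Oja–Brockett flow.

**Corollary 10.** *Let $N$ satisfy* A1. *Let $B$ be symmetric positive definite, with eigenvalues $a_1\ge\dots\ge a_n$ of which the $p$ largest are simple, and orthonormal eigenvectors $q_i$. Define $\kappa$, $K$ and $\theta$ using $\mu=1$ and $C=I-B$. If $Z(0)\ne0$ and*

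$$\min_{i\le p}|q_i^{\mathrm T}z_i(0)|\ \ge\ K\sqrt\kappa\,\|Z(0)\|^{1+\theta},$$

*then the solution of* (2) *converges to $[s_1q_1,\dots,s_pq_p]$, where $s_i=\operatorname{sign}q_i^{\mathrm T}z_i(0)$. The matrix $X=B^{1/2}ZN^{1/2}$ obeys the bounds of Theorem* 5(b) *and* (c).

**Proof.** Direct substitution, as in [10, Theorem 12], shows that $X$ solves (1) with $\mu=1$ and $C=I-B$. Assumptions A1–A3 hold, and $c_1=\sqrt L$. Since $q_i^{\mathrm T}x_i=\sqrt{\sigma_i}\,q_i^{\mathrm T}z_i$ and $\|X\|\le\sqrt L\|Z\|$, the hypothesis implies (12). Transforming $X^s$ back gives the stated limit. □

## 6. Conclusion

For small initial matrices, and under A1–A3, the generic convergence theorem for (1) was made explicit. The signs of $p$ inner products determine the limit, the trajectory follows $p$ uncoupled logistic curves, and a random start of suitable size converges within the time (16). The exceptional set was identified to first order at the origin. The proofs rest on row and column scalings, driven by Monge potentials, in which the off-diagonal part contracts throughout the passage by the saddle points.

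Whether a polynomial time bound holds for random initial matrices of unit size is not settled here. Appendix A shows that the sign rule itself does not extend to that range.

## Appendix A. The order of the exponent

Let $n=p=2$ and put $\gamma_1=(a_1-a_2)(\nu_1-\nu_2)$.

**Proposition 11.** *Assume* A1–A3. *Let $Y$ solve* (4) *with*

$$Y(0)=b\begin{bmatrix}1&1\\1&\chi\end{bmatrix},\qquad 0<b\le\frac{\sqrt L}4,\qquad 0<\chi\le\frac1{200}\Big(\frac b{\sqrt L}\Big)^{\gamma_1/L}.$$

*Then $Y_{22}(t)<0$ for all large $t$, although both diagonal entries are initially positive.*

In this example $\varepsilon$ and $\eta$ are within a factor of two of $b/\sqrt L$ and $\chi$. Hence the sign rule in Theorem 5(b) fails if $\theta$ is replaced by any exponent larger than $\gamma_1/L$, whatever the constant $K$. If $\gamma_1\le\sigma_2$, then $\gamma=\gamma_1$ and $\gamma_1/L\le2.5\,\theta$, so $\theta$ is optimal to within a factor of $2.5$.

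Taking $\chi=1/400$ shows that the rule fails for a fixed direction whenever $2^{-L/\gamma_1}\le b/\sqrt L\le1/4$. An initial scale exponentially small in $L/\gamma$ is therefore necessary for it in general.

**Proof.** Put $D=\det Y$. For $2\times2$ matrices,

$$YY^{\mathrm T}Y=\|Y\|^2Y-D\begin{bmatrix}Y_{22}&-Y_{21}\\-Y_{12}&Y_{11}\end{bmatrix}.$$

Let $P(t)=\exp(-\int_0^t\|Y\|^2)$ and write $Y_{ij}=P\mathrm e^{a_i\nu_jt}W_{ij}$. Then

$$\begin{aligned}\dot W_{11}&=D\mathrm e^{-(\sigma_1-\sigma_2)t}W_{22}, & \dot W_{12}&=-D\mathrm e^{(a_2\nu_1-a_1\nu_2)t}W_{21},\\ \dot W_{22}&=D\mathrm e^{(\sigma_1-\sigma_2)t}W_{11}, & \dot W_{21}&=-D\mathrm e^{(a_1\nu_2-a_2\nu_1)t}W_{12},\end{aligned} \tag{17}$$

and

$$D=P^2\mathrm e^{(\sigma_1+\sigma_2-\gamma_1)t}\big(\mathrm e^{\gamma_1t}W_{11}W_{22}-W_{12}W_{21}\big).$$

Define $T$ by $b^2\mathrm e^{2LT}=L/4$. Then $\mathrm e^{LT}\ge2$ and $\chi\le\mathrm e^{-\gamma_1T}/200$. The bound $\|Y\|\le2b\mathrm e^{Lt}$ gives $\int_0^T\|Y\|^2\le1/2$. Hence $P^2\ge1/\mathrm e$ on $[0,T]$, and $\int_0^T|D|\le1/4$.

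While $t\le T$, $D<0$ and all entries are positive, (17) gives

$$W_{12},W_{21}\ge b,\qquad W_{22}\le\chi b,\qquad b/2\le W_{11}\le b .$$

These imply

$$D\le-\frac{b^2}{2\mathrm e}\,\mathrm e^{(\sigma_1+\sigma_2-\gamma_1)t},\qquad \dot W_{22}\le-\frac{b^3}{4\mathrm e}\,\mathrm e^{(2L-\gamma_1)t}.$$

The bounds therefore persist until $W_{22}$ vanishes or $t=T$. If they persisted until $T$, then, since $\gamma_1\le L$, $W_{22}$ would decrease by at least

$$\frac{b^3}{4\mathrm e}\cdot\frac{\mathrm e^{(2L-\gamma_1)T}}{4L}=\frac{b\,\mathrm e^{-\gamma_1T}}{64\,\mathrm e}>\chi b .$$

This is impossible, so $W_{22}$ vanishes at a time when the other three entries are positive.

From that time on, (17) shows that $W_{11}$, $W_{12}$, $W_{21}$ and $-W_{22}$ are non-decreasing as long as $D<0$, the last strictly increasing. This sign pattern in turn keeps $D<0$. Hence $Y_{22}<0$ at all later times. □
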